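\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Time-Independent Stability and Generalization Bounds\\ for Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum neural networks (QNNs) are usually trained by stochastic gradient descent (SGD), whose uniform stability controls the generalization gap. The stability bound of Zhu, Yao, Liu and Wang grows exponentially with the number $T$ of iterations. We show that this dependence is decided by how the gradient is estimated, and that it can be removed. We use an unbiased estimator that reads one bit about one partial derivative on one example and has an exponentially distributed length. From uniformly random angles, SGD with this estimator has stability $\cO\big((1+1/(\eta K))^{3/2}/m\big)$ for every $T$, where $\eta$ is the learning rate, $K$ the number of parameters and $m$ the sample size. The bound holds for the discrete algorithm at every learning rate and for every circuit, with no assumption of convexity or fast mixing. For exact gradients no such bound exists, and we determine the worst case over convex losses within a factor of $13$. For gradients averaged over finitely many shots we prove a $\sqrt T/m$ law and show that it is attained.
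\end{abstract}

\section{Introduction}

Machine learning is among the most studied prospective uses of quantum computers. Its standard model is the quantum neural network (QNN), a circuit whose rotation angles are tuned by a classical optimizer. In the data re-uploading architecture~\cite{reup}, a $D$-dimensional input is encoded $L$ times between trainable layers.

A trained network is useful only if its training loss predicts its loss on new data. Uniform stability~\cite{BE} certifies this by measuring the effect of replacing one training example. It is a property of the optimizer as well as the model, so it can guide training.

Zhu, Yao, Liu and Wang~\cite{source} brought this approach to QNNs. For $T$ steps of stochastic gradient descent (SGD) with learning rate $\eta$, $K$ parameters, $m$ examples and observable $\cM$, the proof of their main theorem gives
\begin{equation}\label{eq:old}
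\beta_m\le\frac{LD\|\cM\|_\infty}{m}\,\cO\big((1+2\cC_2\eta K\|\cM\|_\infty)^T\big),
\end{equation}
where $\cC_2$ is a smoothness constant. (Their statement abbreviates the base to $\eta K\|\cM\|_\infty$.) At a fixed learning rate this becomes vacuous after $\cO(\log m)$ steps. We ask how long SGD can really remain stable, and obtain the following answers.

\begin{itemize}
\item We give an unbiased gradient estimator for which SGD, with one example per step and any learning rate, preserves a Gibbs distribution exactly (Sec.~\ref{sec:bits}). It can be computed from an exact gradient or, for the hinge and squared losses, from at most two circuit runs.
\item Our main theorem shows that this version of SGD is $\cO(1/m)$-stable \emph{at all times} (Sec.~\ref{sec:stab}). The exponential in~\eqref{eq:old} is replaced by a fixed power of $1+1/(\eta K)$, and $L$ and $D$ disappear. The expected generalization gap obeys the same bound (Sec.~\ref{sec:gen}).
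\item We show that a change of estimator is necessary. For exact gradients, the setting of~\cite{source}, we improve~\eqref{eq:old} to a bound that is attained within a factor of $13$ and eventually becomes constant. For full gradients averaged over finitely many shots, the growth is $\sqrt T$ (Secs.~\ref{sec:stab} and~\ref{sec:ex}).
\end{itemize}

\subsection{Related Work}

Most generalization bounds for QNNs concern the model class~\cite{Du,Caro,WW}. A representative rate is $\sqrt{K\log K/m}$~\cite{Caro}. PAC-Bayesian bounds appear in~\cite{PAC}. The closest works to ours are~\cite{source} and that of Yang, Xie and Xu~\cite{Yang}. The stability bound of~\cite{Yang} has no factor $LD$. It is exponential in $T$ for constant learning rates and a power of $T$ for rates of order $1/t$. Both papers follow Hardt, Recht and Singer~\cite{HRS}, whose analysis is examined for tightness in~\cite{Zhang}. Shot noise in private training is studied in~\cite{Ngo,Sed}.

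For noisy gradient methods on non-convex losses, Mou et al.~\cite{Mou} prove stability of order $\sqrt T/m$. The time-independent bounds of~\cite{RRT,FR} rely on mixing, as does standard perturbation theory for Markov chains~\cite{RSQ}. Their constants can therefore be exponential in the inverse temperature. Harel et al.~\cite{Harel} avoid mixing for any Markov process with a Gibbs stationary law, but they obtain a gap of order $m^{-1/2}$ and no stability bound. We know of no earlier bound for a discrete-time stochastic gradient method on general non-convex losses that is $\cO(1/m)$, uniform in time, and polynomial in the other parameters.

Several ingredients are borrowed. Single-shot and one-coordinate estimators come from~\cite{HN,Sweke}, general parameter shifts from~\cite{Mari}, and exponential scaling of updates appears in~\cite{ZC}. For $K=1$ our chain is a subsampled zig-zag process~\cite{BFR} observed at the rings of a Poisson clock, so Proposition~\ref{prop:gibbs} is a discrete form of their invariance result. As in~\cite{Harel}, we use the decrease of relative entropy. Lemma~\ref{lem:decay} is a non-reversible counterpart of Stein's estimates for symmetric semigroups~\cite{Stein}, and Lemma~\ref{lem:mask} adapts the privacy blanket of~\cite{Balle}.

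\section{Preliminary}

\subsection{Quantum computing basics and notations}

\textbf{Notations.} Parameters $\theta$ lie on the torus $(\mathbb R/2\pi\mathbb Z)^K$, and densities refer to its uniform probability measure. We write $e_j$ for the $j$-th unit vector, $\partial_j$ for the derivative along it, $\E_j$ for the average over $j\in\{1,\dots,K\}$, and $\osc u=\sup u-\inf u$. Total variation distance, with values in $[0,1]$, is denoted by $\TV$. The letter $C$ is a universal constant that may change from line to line.

\textbf{Quantum circuits.} A circuit applies a sequence of quantum channels to a density matrix. A trainable gate is a rotation $e^{-i\theta^{(j)}\Sigma_j/2}$ generated by a Pauli operator $\Sigma_j$.

\subsection{Quantum Neural Network}

A QNN has $K$ trainable gates, each with its own parameter. Between them we allow arbitrary channels that may depend on the input $x$ but not on $\theta$. This covers data re-uploading for all $L$ and $D$, as well as depolarizing noise. The output is $f(\theta,x)=\operatorname{Tr}[\cM\rho(\theta,x)]$, where $\rho(\theta,x)$ is the final state. In each parameter $f$ has the form $a+b\cos\theta^{(j)}+c\sin\theta^{(j)}$, so
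\begin{equation}\label{eq:shift}
f(\theta+\alpha e_j,x)-f(\theta-\alpha e_j,x)=2\sin\alpha\;\partial_jf(\theta,x).
\end{equation}
Taking $\alpha=\pi/2$ and iterating gives $|\partial_jf|,|\partial_j\partial_kf|\le\|\cM\|_\infty$.

\paragraph{Basic setup.} The training set $S$ consists of $m$ independent examples $z_i=(x_i,y_i)$ with a common distribution. We write $\ell(\theta;z)=\ell(f(\theta,x),y)$, with empirical risk $\hat R_S$ and expected risk $R$. On $[-\|\cM\|_\infty,\|\cM\|_\infty]$, the derivative $\ell'$ of the loss in its first argument is assumed to be bounded by $\cC_1$ and $\cC_2$-Lipschitz. Put $G=\cC_1\|\cM\|_\infty$ and $H=G+\cC_2\|\cM\|_\infty^2$. Then
\begin{equation}\label{eq:basic}
|\partial_j\ell(\theta;z)|\le G,\qquad \osc\ell(\cdot\,;z)\le2G,\qquad
|\partial_j\ell(\theta;z)-\partial_j\ell(\theta';z)|\le H\|\theta-\theta'\|_1 .
\end{equation}
In~\cite{source} smoothness is phrased through parameter gradients, which gives~\eqref{eq:basic} with $H=\cC_2\|\cM\|_\infty$.

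SGD starts from a point $\theta_0$ that is independent of the data. At each step it draws a fresh uniform index $i_t$ and sets
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\hat g_t,\qquad \E[\hat g_t\mid\theta_t,i_t]=\nabla\ell(\theta_t;z_{i_t}).
\end{equation}

\section{Main Result}

Section~\ref{sec:bits} describes three choices of $\hat g_t$. Section~\ref{sec:stab} bounds the stability of each, and Section~\ref{sec:gen} draws the consequences for generalization.

\subsection{Gradient Bits and Data Re-uploading QNNs}\label{sec:bits}

A \emph{gradient bit} for $(\theta,j,z)$ is a random sign $B$ with
\[
\E B=\frac{\partial_j\ell(\theta;z)}{2G}\in\Big[-\frac12,\frac12\Big].
\]
If the gradient is known, $B$ is a biased coin. On a quantum device, choose a fair sign $s$, run the circuit once at $\theta+s\frac\pi6e_j$, and measure $\cM$. Divide the outcome by $\|\cM\|_\infty$ and round it without bias to a sign $o$. By~\eqref{eq:shift}, $\E[so]=\partial_jf/(2\|\cM\|_\infty)$. Multiplying $so$ by an independent sign of mean $\ell'(f,y)/\cC_1$ gives $B$. This last sign needs no measurement for the linear (hinge) loss, and one run at $\theta$ for the squared loss.

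We compare three instances of~\eqref{eq:sgd}.
\begin{itemize}
\item \emph{Exact SGD} uses $\hat g_t=\nabla\ell(\theta_t;z_{i_t})$.
\item \emph{Averaged SGD} draws $n$ independent gradient bits for every coordinate, all on the example $z_{i_t}$. The $j$-th entry of $\hat g_t$ is $2G$ times the mean of the bits for $j$.
\item \emph{One-bit SGD} draws a uniform coordinate $j_t$, one gradient bit $B_t$ for $(\theta_t,j_t,z_{i_t})$, and an independent exponential variable $\xi_t$ of mean one. It uses $\hat g_t=2GK\xi_tB_te_{j_t}$, so that
\end{itemize}
\begin{equation}\label{eq:onebit}
\theta_{t+1}=\theta_t-\sigma\,\xi_tB_t\,e_{j_t},\qquad \sigma:=2\eta KG .
\end{equation}
Thus $\sigma$ is the mean angle moved in one step. The exponential law is chosen for the following property, proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:gibbs}
For every $\eta>0$, one-bit SGD preserves the density $\omega\propto\exp(-\hat R_S/(2G\sigma))$, and the law of $\theta_T$ converges to it as $T\to\infty$.
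\end{proposition}

The chain is in general not reversible, and convergence may be extremely slow. Our proofs use the invariance but no rate of convergence.

\subsection{SGD Stability of QNNs}\label{sec:stab}

Let $S^i$ be the set $S$ with $z_i$ replaced by an arbitrary example $z'$.

\begin{definition}[Uniform stability~\cite{BE}, normalized as in~\cite{source}]
The stability of an algorithm with output $\theta_{S,T}$ is
\[
\beta_m=\frac12\sup_{S,i,z',z}\big|\E\,\ell(\theta_{S,T};z)-\E\,\ell(\theta_{S^i,T};z)\big|,
\]
where the expectations are over the randomness of the algorithm.
\end{definition}

By~\eqref{eq:basic}, $\beta_m\le G\sup\TV(\theta_{S,T},\theta_{S^i,T})$, where $\TV$ compares the two laws.

\begin{theorem}[Time-independent stability of QNNs]\label{thm:main}
Train any QNN by one-bit SGD, with any learning rate $\eta>0$ and any number $T$ of iterations. Let $G=\cC_1\|\cM\|_\infty$ and $\sigma=2\eta KG$.
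\begin{enumerate}
\item[(a)] If the initial angles are independent and uniform on $[0,2\pi)$, then
\[
\beta_m\le\frac{CG}{m}\Big(1+\frac1\sigma\Big)^{3/2}.
\]
\item[(b)] For any initialization, including a deterministic one,
\[
\beta_m\le\frac Gm\min\Big\{\sqrt T,\ C\Big(\frac1\sigma+K\log2K\Big)^{3/2}\Big\}.
\]
\end{enumerate}
The same bounds divided by $G$ hold for $\TV(\theta_{S,T},\theta_{S^i,T})$.
\end{theorem}

The initialization in (a) draws angles from the range used in the experiments of~\cite{source}. Neither bound involves $\cC_2$.

\medskip\noindent\textit{Proof Sketch.} The full proof is in Appendices~\ref{app:aux} and~\ref{app:main}. Coupled trajectories may separate exponentially fast, and the error of a diffusion approximation accumulates with $T$. We therefore work directly with the transition operator $P$ and differentiate it along the segment from $S$ to $S^i$. This changes the Gibbs potential by a function $W$ of size $\cO(1/(\sigma m))$. An exact identity gives
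\[
\dot P=-W(I-P)+\text{remainder}.
\]
The remainder pairs a local difference of the current density with a local difference of the expected final loss. Summed over all steps, the first factor is controlled by the initial relative entropy, which is at most $\Gamma=1+1/\sigma$. The second is controlled by the variance of a bounded martingale. Neither quantity grows with $T$.

The term $W(I-P)$ only changes the local speed of the chain. It is handled by summation by parts, once we know that $(I-P)P^t$ is of order $1/t$ in a weak sense. We deduce this from a factorization of $I-P$ that substitutes for reversibility. The first estimate has constant $\Gamma$, and applying it twice improves the constant to $\sqrt\Gamma$. The total effect is $\cO((\sqrt\Gamma/\sigma+\Gamma)/m)$. \hfill$\blacksquare$

\medskip
We next treat the other two estimators. The proofs are in Appendices~\ref{app:exact} and~\ref{app:avg}.

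\begin{theorem}[Exact gradients]\label{thm:exact}
Exact SGD with learning rates $\eta_0,\dots,\eta_{T-1}$ satisfies
\begin{equation}\label{eq:exact}
\beta_m\le G\min\Big\{1,\ \frac1m\sum_{t=0}^{T-1}\min\{1,a_t\}\Big\},\qquad
a_t=\eta_tKG\prod_{u=t+1}^{T-1}(1+\eta_uKH).
\end{equation}
If $\ell(\cdot,y)$ is convex and $\eta_tKH\le1$ for all $t$, then $H$ may be replaced by $G$ in $a_t$.
\end{theorem}

The bounds of~\cite{source} and~\cite[Theorem 4.1]{Yang} correspond to $\sum_ta_t$ with larger constants. Truncating each term refines the burn-in argument of~\cite{HRS}. The main point is that the result is optimal (Section~\ref{sec:ex}).

\begin{theorem}[Finitely many shots]\label{thm:avg}
For any initialization and any $\eta>0$, averaged SGD satisfies
\[
\beta_m\le\frac{CG\sqrt{nKT}}{m}\,\exp\big(C\eta HnK^2\big).
\]
\end{theorem}

Compared with~\eqref{eq:old}, the number of iterations in the exponent is replaced by $nK$, the number of bits read in a single iteration.

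\subsection{Generalization Error Bound and its Implications}\label{sec:gen}

We use two known facts. Suppose that the loss lies in $[0,M]$ and that replacing one example changes the loss of a deterministic algorithm by at most $b$ at every test point. Then its expected gap is at most $b$ in absolute value~\cite{BE,HRS}. Moreover, for $m\ge2$ and $\delta\le1/e$, its gap is at most $C(b\log m\log\frac1\delta+M\sqrt{\log(1/\delta)/m})$ with probability at least $1-\delta$~\cite{BKZ}. We apply them with $b=2\beta_m$ to the deterministic map that sends $S$ to the law of $\theta_T$.

\begin{corollary}[Time-independent generalization gap]\label{cor:gen}
Let $0\le\ell\le M$, $m\ge2$ and $\delta\le1/e$. In the setting of Theorem~\ref{thm:main}(a), put $\mathrm{gen}(S)=\E_{\rm SGD}[R(\theta_T)-\hat R_S(\theta_T)]$. For every $T$,
\[
|\E_S\,\mathrm{gen}(S)|\le\frac{CG(1+1/\sigma)^{3/2}}m ,
\]
and with probability at least $1-\delta$ over $S$,
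\[
\mathrm{gen}(S)\le\frac{CG(1+1/\sigma)^{3/2}}{m}\log m\log\frac1\delta+CM\sqrt{\frac{\log(1/\delta)}m}.
\]
\end{corollary}

\paragraph{Decay in the number of samples.} The expected gap is $\cO(1/m)$ however long training lasts. For $\sigma\le1$ this improves on the rate $\sqrt{K\log K/m}$ of~\cite{Caro} once $m\gg\sigma^{-3}/K$. Combining Proposition~\ref{prop:gibbs} with~\cite{Harel} would give about $(\sigma m)^{-1/2}$, and our bound is smaller once $m\gg\sigma^{-2}$. For smaller samples those bounds can be better.

\paragraph{Trade-off between fitting and generalization.} None of our bounds depends on $L$ or $D$. The relevant trade-off is in $\sigma$. The density $\omega$ minimizes $\E_p\hat R_S+2G\sigma\int p\log p$ over densities $p$. For $\sigma\le1$, comparison with the uniform law on a cube of half-width $\sigma$ around a minimizer gives
\[
\lim_{T\to\infty}\E\hat R_S(\theta_T)\le\min\hat R_S+GK\sigma\big(1+2\log(\pi/\sigma)\big).
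\]
So for small $K\sigma$ the algorithm eventually comes near the global optimum, and Theorem~\ref{thm:main} applies at every step on the way. The cost is a noisier estimator, with $\E\|\hat g_t\|_2^2=8G^2K^2$. We make no claim about the speed of optimization.

\paragraph{Stable training.} The rule $\eta K\|\cM\|_\infty<1$ proposed in~\cite{source} does not keep exact SGD stable, as the next section shows. One-bit SGD needs no upper limit on $\eta$ and no early stopping. Step decay is also covered. If $\sigma$ starts at most at $1$ and is halved at arbitrary prescribed times, then Theorem~\ref{thm:main}(a) holds with the final value of $\sigma$ (Appendix~\ref{app:main}).

\section{Solvable Examples}\label{sec:ex}

Since $\beta_m$ is a worst-case quantity, we test the bounds on circuits that can be analyzed by hand. Let $\phi=\sum_j\theta^{(j)}$ and $\alpha=Lx^{(1)}$. All gates are $R_y$ rotations, all labels are $y=-1$, and the loss is $G(1-yf)$, so that $H=G$.

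\paragraph{Circuit I.} One qubit receives the $K$ trainable rotations and $L$ uploads of $x^{(1)}$. Measuring $Z$ gives $f=\cos(\phi+\alpha)$.

\paragraph{Circuit II.} One qubit receives the trainable rotations and a fixed $R_y(\pi/2)$, and a second receives the uploads. Measuring $Z\otimes Z$ gives $f=-\sin\phi\cos\alpha$.

\begin{proposition}[Lower bounds]\label{prop:lower}
The following hold for all $K,L\ge1$.
\begin{enumerate}
\item[(a)] For exact SGD on Circuit I with $\theta_0=0$ and $\eta_tKG\le1$, $\beta_m$ is at least $1/13$ times the bound~\eqref{eq:exact}.
\item[(b)] For one-bit SGD on Circuit II with uniform initialization and $\sigma\ge1/m$, we have $\beta_m\ge\frac{G}{44m}\min\{\sigma T,1/\sigma\}$.
\item[(c)] For averaged SGD on Circuit II with $\theta_0=0$, $nK\le T\le m^2/(nK)$ and $\eta=\frac1{8G}\sqrt{n/(KT)}$, we have $\beta_m\ge\frac{G}{60m}\sqrt{nKT}$.
\end{enumerate}
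\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Dependence on the number of iterations.} Part (a) and Theorem~\ref{thm:exact} determine the worst-case stability of exact SGD over convex losses within a factor of $13$, for every schedule with $\eta_tKH\le1$. For constant $\lambda=\eta KG\le1$, the worst case is at least $G/13$ once $T\ge m+\lceil\log(1/\lambda)/\log(1+\lambda)\rceil$. Hence Theorem~\ref{thm:main}(b) fails for exact gradients. For $\eta_tKG=c/(t+1)$ with fixed $c\le1$, the worst case has order $G\min\{1,T^{c/(1+c)}/m\}$, so the rate of~\cite{HRS,Yang} is attained. (The arXiv version of~\cite{Zhang} states a smaller upper bound for this schedule, which the example contradicts.)

\paragraph{Dependence on the learning rate.} With $\sigma=T^{-1/2}$, part (b) matches the $\sqrt T$ term of Theorem~\ref{thm:main}(b). Part (c) matches Theorem~\ref{thm:avg} when $T\ge(nK)^3$, where the exponential factor is bounded. Letting $T\to\infty$ in (b) shows that the optimal power of $1/\sigma$ in Theorem~\ref{thm:main}(a) lies between $1$ and $3/2$. We have not closed this gap.

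\section{Conclusion and Future Work}

The stability of SGD on QNNs depends on the gradient estimator. With exact gradients the worst case grows exponentially and then linearly in $T$. With finitely many shots it grows at most as $\sqrt T$. With one gradient bit and an exponential step length it stays $\cO(1/m)$ forever.

Three questions remain. The first is the optimal power of $1/\sigma$ for QNN losses. The second is how far the factor $\exp(C\eta HnK^2)$ can be reduced. The third concerns optimizers such as Adam and RMSProp, raised in~\cite{source}. Our proof of the $\sqrt T$ term in Theorem~\ref{thm:main}(b) applies to any optimizer that reads $T$ gradient bits on freshly drawn examples, but the time-independent bound uses the structure of~\eqref{eq:onebit}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Appendix}\end{center}

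The table lists the symbols used in Appendices~\ref{app:aux} and~\ref{app:main}.
\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\ \midrule
$V$, $\omega$ & Potential and its Gibbs density\\
$\mu_j$ & Mean of the gradient bit for coordinate $j$\\
$A_j^\pm$ & Average over one exponential step in direction $\pm e_j$\\
$P$, $P^*$ & Transition operator and its adjoint in $L^2(\omega)$\\
$h_t$, $w_t$ & $P^th$ for a test function $h$, and $(P^*)^tw$ for a weight $w$\\
$\Gamma$ & Bound on the logarithm of a weight\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}\label{app:aux}

\paragraph{Lemmas on the transition operator.} Fix $\sigma>0$ and a $C^1$ function $V$ on the torus such that $\mu_j:=\sigma\partial_jV$ satisfies $|\mu_j|\le1/2$. Let $\omega\propto e^{-V}$ be a probability density, and put $\ip uv=\int uv\,\omega$. A star denotes the adjoint for this inner product. All functions are bounded and Borel, and a function used as an operator acts by multiplication. Define
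\[
A_j^\pm u(\theta)=\int_0^\infty e^{-r}u(\theta\pm\sigma re_j)\,dr,\qquad
P_j=\frac{1-\mu_j}2A_j^++\frac{1+\mu_j}2A_j^-,\qquad P=\E_jP_j .
\]
For $V=\hat R_S/(2G\sigma)$, the gradient bit has mean $\mu_j$ after averaging over the example. In that case $P$ is the transition operator of one-bit SGD.

The function $A_j^\pm u$ is Lipschitz along lines in direction $e_j$, and derivatives of such functions are understood almost everywhere on each line. Integration by parts shows that $A_j^\pm$ is the inverse of $1\mp\sigma\partial_j$. Multiplying $(1-\sigma\partial_j)+(1+\sigma\partial_j)=2$ by both inverses gives
\begin{equation}\label{eq:AA}
A_j^+A_j^-=\tfrac12(A_j^++A_j^-).
\end{equation}
Finally, define
\[
Q_j^\pm w=\omega^{-1}A_j^\mp\big[(1\mp\mu_j)\,\omega w\big],\qquad Q_j=Q_j^+ .
\]

\begin{lemma}[Exact identities]\label{lem:id}
The following hold.
\begin{enumerate}
\item[(i)] $Q_j^\pm$ preserves positivity, $Q_j^\pm1=1$, $(Q_j^\pm)^*=(1\mp\mu_j)A_j^\pm$, and $P^*=\frac12\E_j(Q_j^++Q_j^-)$. The function $v=Q_j^\pm w$ satisfies $\pm\sigma\partial_jv=(1\mp\mu_j)(w-v)$.
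\item[(ii)] $I-P_j=(I-Q_j^*)(I-A_j^-)$.
\item[(iii)] Let $W\in C^1$, and let $\dot P_j=-\frac12(\sigma\partial_jW)(A_j^+-A_j^-)$ be the derivative of $P_j$ when $V$ moves in the direction $W$. Then
\[
\dot P_j=-W(I-P_j)+(I-Q_j^*)\big[W(I-A_j^-)+\dot P_j\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$ from $A^\pm$, $Q^\pm$, $\mu$ and $\partial$.

(i) Since $\sigma\partial\omega=-\mu\omega$, we have $(1\mp\mu)\omega=(1\pm\sigma\partial)\omega$, and hence $Q^\pm1=1$. The operators $A^+$ and $A^-$ are adjoint for the uniform measure, which gives both adjoint formulas. The differential equation is the expansion of $(1\pm\sigma\partial)(\omega v)=(1\mp\mu)\omega w$.

(ii) Expand $(I-(1-\mu)A^+)(I-A^-)$ and use~\eqref{eq:AA}.

(iii) By (ii), the claim is equivalent to $Q^*\dot P_j=(WQ^*-Q^*W)(I-A^-)$. Given $h$, let $d=(I-A^-)h$ and $v=A^+d$. By~\eqref{eq:AA}, $v=\frac12(A^+-A^-)h$. Therefore
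\[
(1-\sigma\partial)(Wv)=Wd-(\sigma\partial W)v=Wd+\dot P_jh .
\]
Applying $A^+$ gives $A^+\dot P_jh=WA^+d-A^+(Wd)$. Multiplying by $1-\mu$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Part (i) gives $P^*1=1$, so $\omega$ is invariant. With probability $K^{-K}$, the next $K$ steps use the coordinates $1,\dots,K$ in order. Each such step has a density on its circle that is bounded below. Hence $P^K(\theta,\cdot)$ dominates a fixed positive multiple of the uniform law, and Doeblin's theorem gives convergence.
\end{proof}

If $\theta_0$ has density $p_0$, then $\theta_t$ has density $p_t=\omega\,(P^*)^t(p_0/\omega)$. Since $P^*$ is positive and fixes constants,
\begin{equation}\label{eq:dens}
e^{-\osc V}\inf p_0\le p_t\le e^{\osc V}\sup p_0 .
\end{equation}

\paragraph{Lemmas on dissipation.} A \emph{test function} takes values in $[0,1]$. For $\Gamma\ge1$, let $\cW_\Gamma$ be the set of \emph{weights} $w$ with $0\le w\le e^\Gamma$ and $\ip w1\le1$. The operator $P^*$ maps $\cW_\Gamma$ to itself. We write $h_t=P^th$ and $w_t=(P^*)^tw$, and
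\begin{align*}
\delta_j(w)&=\sqrt w-\sqrt{Q_jw}, & \cV(h)&=P(h^2)-(Ph)^2,\\
d_j(h)&=(I-A_j^-)h, & b_j(h)&=(A_j^+-A_j^-)h .
\end{align*}

\begin{lemma}[Entropy and variance]\label{lem:diss}
For $w\in\cW_\Gamma$, a test function $h$ and $t\ge0$,
\begin{equation}\label{eq:budgets}
\sum_{u\ge0}\E_j\ip1{\delta_j(w_u)^2}\le6\Gamma,\qquad\qquad
\sum_{u=0}^t\ip{w_u}{\cV(h_{t-u})}\le\frac14 .
\end{equation}
Moreover, pointwise,
\begin{equation}\label{eq:local}
\E_jb_j(h)^2\le8\cV(h),\quad
\E_jd_j(h)^2\le8\cV(h)+2(h-Ph)^2,\quad
\E_jQ_j^*[d_j(h)^2]\le18\cV(h).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(a)=a\log a$. Suppose first that $\inf w>0$, and put $v=Q_j^\pm w$. Lemma~\ref{lem:id}(i) and integration by parts give
\[
\ip{1\mp\mu_j}{\Phi'(v)(w-v)}=\pm\ip1{\sigma\partial_j\Phi(v)}=\pm\ip{\mu_j}{\Phi(v)} .
\]
Consequently
\begin{align*}
\ip{1\mp\mu_j}{\Phi(w)}-\ip1{\Phi(v)}
&=\ip{1\mp\mu_j}{\Phi(w)-\Phi(v)-\Phi'(v)(w-v)}\\
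&\ge\tfrac12\ip1{(\sqrt w-\sqrt v)^2},
\end{align*}
where we used $w\log(w/v)\ge2w-2\sqrt{wv}$. Average over the sign and over $j$. By convexity of $\Phi$,
\[
\ip1{\Phi(w)}-\ip1{\Phi(P^*w)}\ge\tfrac14\E_j\ip1{\delta_j(w)^2}.
\]
This extends to $w\ge0$ by adding a constant that tends to zero. Sum it along $w_0,w_1,\dots$. Since $\ip1{\Phi(w)}\le\Gamma$ and $\Phi\ge-1/e$, the first sum in~\eqref{eq:budgets} is at most $4(\Gamma+1/e)\le6\Gamma$.

The terms of the second sum are $\ip{w_{u+1}}{h_{t-u}^2}-\ip{w_u}{h_{t-u+1}^2}$. They telescope to $\ip w{P^{t+1}(h^2)-(P^{t+1}h)^2}$, which is at most $1/4$.

For~\eqref{eq:local}, fix $\theta$, let $c$ be the constant $Ph(\theta)$, and put $k=(h-c)^2$. Since $(1\pm\mu_j)/2\ge1/4$,
\[
\E_j(A_j^++A_j^-)k\,(\theta)\le4Pk(\theta)=4\cV(h)(\theta).
\]
Jensen's inequality gives $b_j(h)^2\le2(A_j^++A_j^-)k$ and $d_j(h)^2\le2k+2A_j^-k$ everywhere. The latter and~\eqref{eq:AA} give $Q_j^*[d_j(h)^2]\le\frac32(3A_j^++A_j^-)k$. Evaluating these three inequalities at $\theta$ and averaging over $j$ proves~\eqref{eq:local}.
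\end{proof}

Define
\[
\cS_t(w,h)=\sum_{u=0}^t\E_j\ip{|w_u-Q_jw_u|}{|d_j(h_{t-u})|},
\]
and let $\cS'_t(w,h)$ be the same sum with $b_j$ in place of $d_j$.

\begin{lemma}[Decay without mixing]\label{lem:decay}
Let $t_0=\lceil\Gamma^2\rceil$. For all $w\in\cW_\Gamma$, all test functions $h$ and all $t\ge0$,
\[
\cS'_t(w,h)\le13\Gamma,\qquad
\cS_t(w,h_{t_0})\le C\sqrt\Gamma,\qquad
|\ip w{(I-P)P^{t+t_0}h}|\le\frac{C\sqrt\Gamma}{t+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a crude bound.} We have
\begin{equation}\label{eq:split}
|w-Q_jw|=|\delta_j(w)|\big(\sqrt w+\sqrt{Q_jw}\big)
=2|\delta_j(w)|\min\big\{\sqrt w,\sqrt{Q_jw}\big\}+\delta_j(w)^2 .
\end{equation}
Use the second form, bounding the minimum by $\sqrt{Q_jw}$ for $\cS_t$ and by $\sqrt w$ for $\cS_t'$. Since $|d_j|,|b_j|\le1$, Cauchy--Schwarz and Lemma~\ref{lem:diss} give
\[
\cS_t(w,h)\le2\sqrt{6\Gamma}\sqrt{18/4}+6\Gamma\le17\Gamma,\qquad
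\cS'_t(w,h)\le2\sqrt{6\Gamma}\sqrt{8/4}+6\Gamma\le13\Gamma .
\]

\emph{Step 2: time differences.} Put $\Delta_t=(I-P)P^th$, so that $|\Delta_t|\le1$. For each $u\in\{0,\dots,t\}$, Lemma~\ref{lem:id}(ii) gives
\[
\ip w{\Delta_t}=\ip{w_u}{(I-P)h_{t-u}}=\E_j\ip{w_u-Q_jw_u}{d_j(h_{t-u})}.
\]
Averaging over $u$, we obtain
\begin{equation}\label{eq:avg}
|\ip w{\Delta_t}|\le\frac{\cS_t(w,h)}{t+1}.
\end{equation}
Apply this to the restrictions of $w$ to $\{\Delta_t>0\}$ and $\{\Delta_t<0\}$. By Step 1,
\[
\ip w{|\Delta_t|}\le\frac{34\Gamma}{t+1}\qquad\text{for all $\Gamma\ge1$ and $w\in\cW_\Gamma$.}
\]
It follows that $(t+1)w|\Delta_t|/(34\Gamma)$ belongs to $\cW_{\Gamma+\log(t+1)}$. Applying the same inequality to this weight yields
\[
\sup_{w\in\cW_\Gamma}\ip w{\Delta_t^2}\le\frac{34^2\,\Gamma\,(\Gamma+\log(t+1))}{(t+1)^2}.
\]
The sum of the right side over $t\ge t_0$ is at most $C\Gamma(\Gamma+\log t_0)/t_0\le C$.

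\emph{Step 3: the improved bound.} By Lemma~\ref{lem:diss} and Step 2,
\[
\sum_{u=0}^t\E_j\ip{w_u}{d_j(h_{t_0+t-u})^2}\le2+2\sum_{u=0}^t\ip{w_u}{\Delta_{t_0+t-u}^2}\le C .
\]
The same sum with $Q_jw_u$ in place of $w_u$ is at most $18/4$. The first form of~\eqref{eq:split} and Cauchy--Schwarz now give $\cS_t(w,h_{t_0})\le C\sqrt\Gamma$. The last claim is~\eqref{eq:avg} for the test function $h_{t_0}$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{lemma}\label{lem:core}
Suppose that one-bit SGD starts from a density $p_0\le e^a$, and let $\Gamma=1+a+1/\sigma$. Then, for every $T$,
\[
\TV(\theta_{S,T},\theta_{S^i,T})\le\frac Cm\Big(\frac{\sqrt\Gamma}\sigma+\Gamma\Big)\le\frac{C\,\Gamma^{3/2}}m .
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $V_s=((1-s)\hat R_S+s\hat R_{S^i})/(2G\sigma)$, and let $W=V_1-V_0-\min(V_1-V_0)$. By~\eqref{eq:basic},
\[
|\sigma\partial_jV_s|\le\frac12,\qquad \osc V_s\le\frac1\sigma,\qquad
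0\le W\le\epsilon:=\frac2{\sigma m},\qquad |\sigma\partial_jW|\le\frac1m .
\]
Fix a test function $h$, and let $F(s)=\E h(\theta_T)$ for the chain with potential $V_s$ started from $p_0$. The transition operator is affine in $s$, with derivative $\dot P=\E_j\dot P_j$, so $F$ is a polynomial. It suffices to bound $|F'(s)|$ uniformly in $s$ and $h$.

Fix $s$ and use Appendix~\ref{app:aux} with $V=V_s$. Since $\omega\ge e^{-1/\sigma}$, the weight $w=p_0/\omega$ lies in $\cW_\Gamma$. The product rule gives
\begin{equation}\label{eq:duhamel}
F'(s)=\sum_{t=0}^{T-1}\ip{w_t}{\dot Ph_{T-1-t}}.
\end{equation}

\emph{Short stretches.} By~\eqref{eq:local}, every test function $k$ satisfies $|\dot Pk|\le\frac1{2m}\E_j|b_j(k)|\le\frac1m\sqrt{2\cV(k)}$. By Cauchy--Schwarz and~\eqref{eq:budgets}, any $r$ terms of~\eqref{eq:duhamel} contribute at most $\sqrt{r/2}/m$. This proves the lemma if $T\le5t_0$.

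Otherwise, discard the last $t_0$ terms at a cost of $C\Gamma/m$. Put $N=T-t_0>4t_0$, $g=h_{t_0}$ and $g_t=P^tg$. By Lemma~\ref{lem:id}(iii), the remaining terms sum to $-J+J'$, where
\begin{align*}
J&=\sum_{t=0}^{N-1}\ip{Ww_t}{g_{N-1-t}-g_{N-t}},\\
J'&=\sum_{t=0}^{N-1}\E_j\ip{w_t-Q_jw_t}{W\,d_j(g_{N-1-t})+\dot P_jg_{N-1-t}} .
\end{align*}

\emph{The remainder.} Lemma~\ref{lem:decay} gives
\[
|J'|\le\epsilon\,\cS_{N-1}(w,g)+\frac1{2m}\cS'_{N-1}(w,g)\le C\epsilon\sqrt\Gamma+\frac{C\Gamma}m .
\]

\emph{The change of speed.} Let $l=\lfloor N/2\rfloor\ge2t_0$. For $t<l$, apply the last estimate of Lemma~\ref{lem:decay} to the weight $Ww_t/\epsilon\in\cW_\Gamma$. The $t$-th term of $J$ is then at most $C\epsilon\sqrt\Gamma/(N-t)$ in absolute value. As $N-t\ge N/2$, these terms contribute at most $C\epsilon\sqrt\Gamma$.

By summation by parts, the terms with $t\ge l$ add up to
\[
\sum_{t=l}^{N-1}\ip w{(I-P)P^t(Wg_{N-1-t})}+\ip{w_N}{Wg}-\ip{w_l}{Wg_{N-l}} .
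\]
Both boundary inner products lie in $[0,\epsilon]$. Each $Wg_{N-1-t}/\epsilon$ is a test function, so Lemma~\ref{lem:decay} bounds the $t$-th summand by $C\epsilon\sqrt\Gamma/(t-t_0+1)$. Here $t-t_0+1\ge N/4$, and thus $|J|\le C\epsilon\sqrt\Gamma$.

Altogether $|F'(s)|\le C(\epsilon\sqrt\Gamma+\Gamma/m)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:core} with $a=0$.

For (b), condition on $\theta_0$, the coordinates $j_t$ and the lengths $\xi_t$. Given the earlier bits, the next bit has means $\mu,\mu'\in[-\frac12,\frac12]$ under $S$ and $S^i$, with $|\mu-\mu'|\le1/m$. Its relative entropy is at most its $\chi^2$-divergence, which is $(\mu-\mu')^2/(1-\mu'^2)\le4/(3m^2)$. The chain rule and Pinsker's inequality give, for every fixed sequence of coordinates,
\begin{equation}\label{eq:pinsker}
\TV(\theta_{S,t},\theta_{S^i,t})\le\sqrt t/m .
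\end{equation}
This proves the $\sqrt T$ term.

Let $\tau$ be the number of steps until every coordinate has been chosen, and condition on $\tau$ and $j_0,\dots,j_{\tau-1}$. These have the same law under both data sets, and the later coordinates remain independent and uniform. If $T\le\tau$, then~\eqref{eq:pinsker} bounds the distance by $\sqrt\tau/m$.

If $T>\tau$, we may start both runs at time $\tau$ from the conditional law of $\theta_{S,\tau}$, at a cost of $\sqrt\tau/m$. We claim that this law has a bounded density. As kernels, $P_j\le\frac32\cdot\frac12(A_j^++A_j^-)$. The kernel $\frac12(A_j^++A_j^-)$ adds an independent Laplace variable to coordinate $j$. The density of this variable on the circle is at most $\frac\pi\sigma\coth\frac\pi\sigma\le1+\frac\pi\sigma$. Every coordinate has moved by time $\tau$, so the density of $\theta_{S,\tau}$ is at most $e^a$, where
\[
a=\tau\log\tfrac32+K\log(1+\pi/\sigma)\le\tau+K\log K+\pi/\sigma .
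\]
By Lemma~\ref{lem:core}, in both cases the conditional distance is at most $C(\tau+K\log2K+1/\sigma)^{3/2}/m$. Finally, $\Pr(\tau>t)\le Ke^{-t/K}$ implies $\E\tau^{3/2}\le C(K\log2K)^{3/2}$. Averaging over the conditioning completes the proof.
\end{proof}

\paragraph{Step decay.} Let stage $k$ use $\sigma_k=2^{-k}\sigma_0$, with $\sigma_0\le1$ and uniform initialization. By~\eqref{eq:dens}, the density at the start of stage $k$ is at most $\exp(\sum_{l<k}1/\sigma_l)\le e^{1/\sigma_k}$. Replace $S$ by $S^i$ one stage at a time. By Lemma~\ref{lem:core}, the replacement in stage $k$ costs at most $C\sigma_k^{-3/2}/m$ in total variation. These costs form a geometric series dominated by its last term.

\section{Exact Gradients}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Regard $\theta$ as a vector in $\mathbb R^K$ with the Euclidean norm. By~\eqref{eq:basic}, the loss is $G\sqrt K$-Lipschitz and the update map at step $u$ is $(1+\eta_uKH)$-Lipschitz.

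Let the $t$-th hybrid run use $S^i$ before step $t$ and $S$ from step $t$ on. All hybrids share the initial point and the indices. Hybrids $t$ and $t+1$ coincide unless $i_t=i$, which has probability $1/m$. In that event they are within $2\eta_tG\sqrt K$ after step $t$, and they then apply the same maps. Their final losses therefore differ by at most $2G\min\{1,a_t\}$. Summing over $t$, and using also $\beta_m\le G$, gives~\eqref{eq:exact}.

If $\ell(\cdot,y)$ is convex and twice differentiable, the Hessian $\ell''\nabla f\nabla f^{\mathsf T}+\ell'\nabla^2f$ has spectrum in $[-KG,KH]$. When $\eta_uKH\le1$, the update map is thus $(1+\eta_uKG)$-Lipschitz. The general convex case follows by smoothing $\ell(\cdot,y)$.
\end{proof}

\section{Averaged Gradients}\label{app:avg}

Put $q=nK$ and $\kappa=\eta KH$. In this appendix, $P_z$ is the kernel of one step of averaged SGD on the example $z$, and $P$ is any finite mixture of such kernels. The next lemma shows that the shot noise of later steps hides the example used in the first.

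\begin{lemma}\label{lem:mask}
Let $r=\lfloor\min\{q,1/\kappa\}\rfloor$. For all $\theta,z,z'$,
\[
1+\chi^2\big(P_{z'}P^r(\theta,\cdot)\,\big\|\,P_zP^r(\theta,\cdot)\big)\le\Xi:=e^{C(1+q\kappa)} .
\]
\end{lemma}

\begin{proof}
If $r=0$, then $\kappa>1$ and the likelihood ratio is at most $3^q$, which suffices. Let $r\ge1$. By joint convexity of $\chi^2$, we may fix the examples of the last $r$ steps. Arrange the bits in rows $0,\dots,r$ and $q$ columns, each column belonging to one coordinate. The final point depends only on the column sums.

Generate each bit in rows $1,\dots,r$ as follows. Draw an independent label from $\{+,-,*\}$ with probabilities $\frac18,\frac18,\frac34$. If the label is a sign, it is the bit. If it is $*$, draw a sign of mean $4\mu/3\in[-\frac23,\frac23]$, where $\mu$ is the required mean at the current parameters.

Let $c$ consist of row $0$ and all labels, and let $\zeta$ consist of the starred bits. The joint laws for $z$ and $z'$ are $p(c)\nu(\zeta|c)$ and $p'(c)\nu(\zeta|c)$, with the same $\nu$. The columns of $c$ are independent under both $p$ and $p'$.

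Now modify a sample from the second law, independently in each column. Write $p(v)$ and $p'(v)$ for the two laws of the row-$0$ bit of that column, and draw a sign $v$ from $p$. If some label in the column equals $v$, exchange a uniformly chosen such label with the row-$0$ bit. Otherwise do nothing. Leave $\zeta$ unchanged. This preserves the column sums, so it suffices to bound the divergence of the modified law from $p\nu$.

Consider a column with row-$0$ bit $v$ and with $N_\pm$ labels equal to $\pm$. Counting its preimages shows that its modified probability, divided by its probability under $p$, is
\[
p'(-v)\frac{N_{-v}}{N_v+1}+p'(v)\mathbf 1_{N_v>0}+\frac{p'(v)}{p(v)}\sum_{u=\pm}p(u)\mathbf 1_{N_u=0}.
\]
This ratio is always at most $r+4$. If both $N_\pm\ge r/16$, it is within $16(|N_+-N_-|+1)/r$ of $1$. By Hoeffding's inequality that event fails with probability at most $2e^{-r/128}$, and $\E(N_+-N_-)^2=r/4$. Each column therefore has $\chi^2\le C/r$, and the modified law of $c$ has $1+\chi^2\le e^{Cq/r}$.

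Suppose that $c'$ is modified to $c$. For the same $\zeta$, the partial sums in each column differ by at most $2$. The two trajectories thus stay within $4G\eta K$ in the $\ell_1$ norm. By~\eqref{eq:basic}, the conditional means of each starred bit differ by at most $8\kappa/3$, so its conditional $\chi^2$ is at most $13\kappa^2$. Summing over the starred bits from last to first gives
\[
\sum_\zeta\frac{\nu(\zeta|c')^2}{\nu(\zeta|c)}\le(1+13\kappa^2)^{rq}.
\]
The modified law of $\zeta$ given $c$ is a mixture of such $\nu(\cdot|c')$, and it obeys the same bound by convexity. Altogether $1+\chi^2\le\exp(Cq/r+13rq\kappa^2)$. Since $q/r\le2\max\{1,q\kappa\}$ and $r\kappa\le1$, this is at most $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Interpolate linearly between the kernels for $S$ and $S^i$, so that $\dot P=(P_{z'}-P_{z_i})/m$. For a test function $h$, the derivative of $\E h(\theta_T)$ is
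\[
\frac1m\sum_{t=0}^{T-1}\E\big[(P_{z'}-P_{z_i})P^{T-1-t}h\,(\theta_t)\big].
\]
The last $\min\{r,T\}\le\sqrt{rT}$ summands are each at most $1$ in absolute value.

Let $\Lambda_z(\theta,\cdot)$ be the density of $P_zP^r(\theta,\cdot)$ with respect to $P^{r+1}(\theta,\cdot)$. By Lemma~\ref{lem:mask} and convexity, its second moment is at most $\Xi$. For $t<T-r$, the Markov property shows that the $t$-th summand equals $\E[Z_th(\theta_T)]$, where
\[
Z_t=(\Lambda_{z'}-\Lambda_{z_i})(\theta_t,\theta_{t+r+1}).
\]
We have $\E[Z_t\mid\theta_0,\dots,\theta_t]=0$ and $\E Z_t^2\le4\Xi$. So the $Z_t$ are orthogonal within each residue class of $t$ modulo $r+1$, and $\E(\sum_tZ_t)^2\le4(r+1)T\Xi$. The derivative is therefore at most $3\sqrt{(r+1)T\Xi}/m$ in absolute value. Since $r\le q$, the theorem follows.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
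Let every example of $S$ have $\alpha=0$, and let $z'$ have $\alpha=\pi/2$. Put $\lambda_t=\eta_tKG\le1$. Under $S$ we have $\phi_t=0$ for all $t$. Under $S^i$, let $\chi_t$ indicate that $z'$ is drawn. The update is $\phi\mapsto\phi+\lambda_t\sin\phi$ if $\chi_t=0$, and $\phi\mapsto\phi+\lambda_t\cos\phi$ if $\chi_t=1$. Both maps are nondecreasing and preserve $[0,\pi]$.

Define $Y_0=0$ and $Y_{t+1}=(1+\lambda_t)Y_t+\lambda_t\chi_t$, so that $Y_T=\sum_ta_t\chi_t$. Let $u_t=Y_t/(1+Y_t)\in[0,1)$. By concavity of $y/(1+y)$,
\[
u_{t+1}\le u_t+\lambda_t\frac{Y_t+\chi_t}{(1+Y_t)^2}.
\]
The fraction equals $u_t(1-u_t)\le\sin u_t$ if $\chi_t=0$, and $1-u_t\le\cos u_t$ if $\chi_t=1$. By monotonicity and induction, $\phi_t\ge u_t$.

Test at $\alpha=\pi/4$. On $[0,\pi]$ we have $1-\cos\phi+\sin\phi\ge\min\{\phi,1\}$, so
\[
2\beta_m\ge\frac G{\sqrt2}\E[1-\cos\phi_T+\sin\phi_T]\ge\frac G{\sqrt2}\E u_T\ge\frac G{2\sqrt2}\big(1-\E e^{-Y_T}\big).
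\]
Let $c=1-1/e$ and $A=\frac1m\sum_t\min\{1,a_t\}$. By independence,
\[
\E e^{-Y_T}=\prod_t\Big(1-\frac{1-e^{-a_t}}m\Big)\le e^{-cA}.
\]
Since $1-e^{-cA}\ge(1-e^{-c})\min\{1,A\}$ and $(1-e^{-c})/(4\sqrt2)>1/13$, the claim follows.
\end{proof}

For the other two parts, let every example of $S$ have $\alpha=\pi/2$, let $z'$ have $\alpha=0$, and test at $z'$. Under $S$ all bits are fair, so $\E\sin\phi_T=0$. Hence $2\beta_m\ge Gs_T$, where $s_t=\E\sin\phi_t$ under $S^i$ and $s_0=0$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Under $S^i$ we have $\mu_j=-\cos\phi/(2m)$ and $\osc V=1/(\sigma m)\le1$. By~\eqref{eq:dens}, $\E\cos^2\phi_t\ge1/(2e)$. Also $A_j^\pm\sin\phi=(\sin\phi\pm\sigma\cos\phi)/(1+\sigma^2)$, which gives
\[
s_{t+1}=\frac{s_t+\frac\sigma{2m}\E\cos^2\phi_t}{1+\sigma^2}.
\]
Therefore
\[
s_T\ge\frac{1-(1+\sigma^2)^{-T}}{4e\sigma m}\ge\frac1{4e\sigma m}\cdot\frac{T\sigma^2}{1+T\sigma^2}\ge\frac{\min\{\sigma T,1/\sigma\}}{8em}.
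\]
The claim follows from $16e<44$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Let $q=nK$ and $d=2\eta G/n=1/(4\sqrt{qT})$. Then $b:=q\tan d$ lies in $[qd,1]$. Given the example, one step adds to $\phi$ the sum of $q$ independent signs, multiplied by $d$. Their mean is $v=\frac12\cos\phi$ if $z'$ is drawn, and $v=0$ otherwise. The conditional expectation of the next value of $\sin\phi$ is
\[
\cos^qd\;\operatorname{Im}\big[e^{i\phi}(1+iv\tan d)^q\big]\ge\cos^qd\;\big(\sin\phi+vb\cos\phi-v^2b^2\big),
\]
where we used $e^x-1-x\le x^2$ on $[0,1]$. Hence
\[
s_{t+1}\ge\cos^qd\,\Big(s_t+\frac{qd}{4m}\E\cos^2\phi_t\Big).
\]
Splitting $\phi_t$ into its martingale and drift parts gives $\E|\phi_t|\le d\sqrt{qT}+qdT/(2m)\le3/8$ for $t\le T$. Thus $\E\cos^2\phi_t\ge1-\E|\phi_t|\ge5/8$. Finally, $\cos^{qT}d\ge1-qTd^2/2=31/32$, so
\[
s_T\ge\frac{31}{32}\cdot\frac58\cdot\frac{qdT}{4m}\ge\frac{\sqrt{qT}}{30m}. \qedhere
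\]
\end{proof}

\end{document}
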